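# Sharp Conditions and Exact Gains for Conditional Rotation Between Forecasting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the expected gain, including its leading constant, from using a monitoring instrument to rotate between two estimated forecasting models. For a predictor coefficient of order $T^{-\alpha_x}$ and an instrument of strength $T^{-\alpha_z}$, the gain is of order $T^{-(a+\alpha_z)}$, where $a=\min\{\alpha_x,1/2\}$. Rotation can therefore pay even when the coefficient is zero. In the setting of Zhu and Timmermann (2022) with $r\ge 8$ moments, their rule beats both models if $\alpha_z<a(r-2)/(2r-2)$, and it can lose to both just beyond this threshold. A modified rule needs only $r>4$, works whenever $\alpha_z<a$, and attains the best possible constant for nested models under a sign condition. For $\alpha_z>a$, no rule can be guaranteed to extract a gain of this order from the instrument.

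**Keywords:** Forecast selection; weak predictors; estimation error; sharp bounds

**JEL classifications:** C53, C22, C18

## 1 Introduction

A forecaster who has two models can decide anew in each period which one to use. Building on Diebold and Mariano (1995), Giacomini and White (2006) suggest regressing past loss differentials on observed instruments and following the sign of the fitted value. Granziera and Sekhposyan (2019) find that selection of this kind can improve macroeconomic forecasts. Li et al. (2022) and Odendahl et al. (2023) develop related tests. Gibbs and Vasnev (2024) and Liu and Vasnev (2026) show that conditioning information helps when it is used with population-optimal weights.

Whether an estimated rule beats both estimated models is a harder question. To our knowledge, the strongest answer is that of Zhu and Timmermann (2022), henceforth ZT. Let the predictor coefficient be of order $T^{-\alpha_x}$. Let the instrument have correlation of order $T^{-\alpha_z}$ with the product of the predictor and the innovation. Their Propositions 3 and 6 bound the gain from below by a multiple of $T^{-(\alpha_x+\alpha_z)}$ when the data have $r$ moments and $\alpha_z<\alpha_x(r-2)/(2r)$. The accompanying probability bound tends to one only if $\alpha_x<1/2$ and $r>\max\{8,16\alpha_x/(1-2\alpha_x)\}$. For $\alpha_x=0.4$ this means more than 32 moments. ZT conclude that rotation requires a sufficiently strong predictor.

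This paper strengthens these results in three ways.

First, we replace the lower bound by a first-order formula for the gain of the same rule. The formula covers nested, non-nested and overlapping models with correlated predictors, and eight moments suffice for every $\alpha_x>0$. The relevant exponent turns out to be $a=\min\{\alpha_x,1/2\}$. Estimation error keeps the two forecasts about $T^{-1/2}$ apart, and it moves slowly enough for the monitoring regression to learn its sign. A strong predictor is therefore not needed. Zhu and Timmermann (2020) observed that estimation error makes loss differentials predictable, in the context of testing. Here we quantify what a rotation rule earns from it.

Second, we find how weak the instrument may be. Under conditions of the kind ZT impose, the threshold for $\alpha_z$ is exactly $a(r-2)/(2r-2)$. The obstacle is nonlinear dependence that correlations do not detect. When such dependence is controlled, the threshold more than doubles, to $a$, and $r>6$ suffices.

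Third, we give a rule that reaches the threshold $a$ with no such control and with only $r>4$. No rule has a higher threshold. For nested models, under a sign condition, no rule has a larger leading constant. With an irrelevant predictor and windows of equal length, the new rule gains 63% more than the original one.

Section 2 describes the setting. Section 3 analyzes the rule studied by ZT, and Section 4 the modified rule. Section 5 compares our formula with their simulations, and Section 6 concludes. Proofs are in the appendices.

## 2 Forecast Environment

### 2.1 Models and Loss Differentials

The outcome is generated by

$$y_{t+1}=\beta'x_t+\varepsilon_{t+1},\qquad x_t\in\mathbb R^k,\tag{2.1}$$

with $k$ fixed. Model $j\in\{1,2\}$ uses the predictors in a set $J_j\subseteq\{1,\dots,k\}$. Its least squares estimate $\hat b_{j,t}\in\mathbb R^k$ is computed from $\{(x_s,y_{s+1})\}_{s=t-n}^{t-1}$ and is zero outside $J_j$. Any measurable convention may be used when a least squares solution is not unique. The loss differential is

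$$\Delta L_{t+1}=(y_{t+1}-\hat b_{1,t}'x_t)^2-(y_{t+1}-\hat b_{2,t}'x_t)^2.\tag{2.2}$$

The forecaster observes a scalar instrument $z_t$ and uses a monitoring window of length $m$. Put $W_t=(x_t',z_t,\varepsilon_{t+1})'$, $\mathcal F_t=\sigma(W_s:s\le t)$ and $v_t=x_t\varepsilon_{t+1}$. The law of $\{W_t\}_{t\in\mathbb Z}$ may depend on the sample size $T$ and need not be stationary. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm.

**Assumption 1.** *There are constants $r>4$, $a\in(0,1/2]$ and $c_0,C>0$ such that, for all $t$ and $T$:*

*(i) $\|x_t\|_r+\|\varepsilon_{t+1}\|_r\le C$, $\mathbb Ev_t=0$ and $\lambda_{\min}(\mathbb Ex_tx_t')\ge2c_0$.*

*(ii) The strong mixing coefficients of $\{W_t\}$ are bounded by a fixed nonincreasing sequence $\mathcal A(h)$ that decays faster than every power of $h$.*

*(iii) There are vectors $b_j$, supported on $J_j$ and not depending on $t$, such that $\mathbb E[x_{i,t}(y_{t+1}-b_j'x_t)]=0$ for $i\in J_j$ and $\|\beta-b_j\|\le CT^{-a}$.*

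*(iv) $T/n\le C$ and $T/m\le C$.*

Part (ii) is weaker than the beta-mixing condition of ZT. Part (iii) leaves the coefficients of predictors common to both models unrestricted. We write $d=T^{-a}$.

All results concern dates $n+m\le t\le T-1$ and sample sizes $T$ above a constant. That constant, the generic constants $c,C>0$, and all $o(\cdot)$ and $O(\cdot)$ terms depend only on the constants and sequences fixed in the assumptions. The symbol $\asymp$ denotes two-sided bounds with positive constants. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$.

We also fix integers $\ell=\ell_T$ such that

$$\ell\ge\log^2T,\qquad \ell=T^{o(1)},\qquad \mathcal A(\ell)\text{ is negligible}.\tag{2.3}$$

They exist by part (ii) and a diagonal argument. Under the mixing rate assumed by ZT, $\ell=\lceil\exp\sqrt{\log T}\rceil$ works.

### 2.2 Rotation Rules and Their Gains

Let $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(z_t)$, which contains past data and the current instrument. A *rotation rule* is a $\mathcal G_t$-measurable probability $\pi_t$ of using model 2. The dynamic rotation (DR) rule regresses $\Delta L_{s+1}$ on $(1,z_s)$ over $t-m\le s\le t-1$ and uses the estimates to set

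$$\pi_t^{DR}=\mathbf 1\{\hat\theta_{0,t}+\hat\theta_{1,t}z_t>0\}.\tag{2.4}$$

As ZT point out, $\Delta L_{t+1}$ need not be integrable, because $\hat\Sigma_t=n^{-1}\sum_{s=t-n}^{t-1}x_sx_s'$ can be nearly singular. Let $A_t=\{\lambda_{\min}(\hat\Sigma_t)\ge c_0\}$. We define the gains over models 1 and 2 as

$$G_{1,t}(\pi)=\mathbb E[\Delta L_{t+1}\pi_t\mathbf 1_{A_t}],\qquad G_{2,t}(\pi)=-\mathbb E[\Delta L_{t+1}(1-\pi_t)\mathbf 1_{A_t}].\tag{2.5}$$

These are the exact reductions in mean squared error if both models forecast zero when $A_t$ fails. By Lemma 4, the probability that any $A_t$ fails is negligible. The variables inside (2.5) thus play the role of the arrays $S_{t+1}$ and $\tilde S_{t+1}$ in ZT, with an exceptional probability smaller than every power of $T$.

**Remark 1.** Four moments are needed for the losses to be finite. Suppose a model regresses on a constant and on $\varepsilon_t$, where the innovations are i.i.d. and continuous with infinite fourth moment. Given earlier data, its forecast is a quadratic polynomial in $\varepsilon_t$ with nonzero leading coefficient. Its expected loss is then infinite even on $A_t$.

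## 3 Expected Gains from Dynamic Rotation

### 3.1 A Formula for the Gain

For a positive definite matrix $M$, let $P_j(M)$ be the inverse of its $J_j\times J_j$ block, padded with zeros. Define

$$\Sigma_t=\mathbb E\hat\Sigma_t,\qquad D=b_2-b_1,\qquad B_t=P_2(\Sigma_t)-P_1(\Sigma_t),\qquad \bar v_t=\frac1n\sum_{s=t-n}^{t-1}v_s .$$

Then $\tilde D_t=D+B_t\bar v_t$ is the linear approximation to $\hat D_t=\hat b_{2,t}-\hat b_{1,t}$, and $\Delta L_{t+1}$ is close to $2\tilde D_t'v_t$. The instrument enters through $\gamma_t=\mathbb E[v_tz_t]$ and $g_t=\mathbb E[v_t\mathbf 1\{z_t>0\}]$. Set

$$U_t=g_t'\tilde D_t,\qquad V_t=\frac1m\sum_{s=t-m}^{t-1}\gamma_s'\tilde D_s.\tag{3.1}$$

The variable $U_t$ measures the current payoff from using model 2 when $z_t>0$. The variable $V_t$ is the signal in the slope of the monitoring regression.

**Assumption 2.** *For some $\omega>0$ and $\Gamma=T^{-\omega}$, the following hold at all dates:*

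*(i) $\mathbb Ez_t=0$, $\mathbb Ez_t^2\ge c$, $\|z_t\|_r\le C$, and $\mathbb P(|z_t|\le u)\le Cu$ for all $u>0$.*

*(ii) $|D'\gamma_t|+|D'g_t|+T^{-1/2}(\|B_t\gamma_t\|+\|B_tg_t\|)\le C\Gamma$.*

*(iii) Either (a) $\operatorname{Var}(V_t)\ge c\Gamma^2$, or (b) $|\mathbb EV_t|\ge c\Gamma$ and $T^{-1/2}\sup_s\|B_s\gamma_s\|\le CT^{-c}\Gamma$.*

Parts (ii) and (iii) say that $\Gamma$ is the size of the signal. The next condition is optional. It requires that $v_t$ be no more predictable, in order of magnitude, than its correlation with $z_t$ suggests.

**Assumption 3.** *The conditional mean $\mu_t=\mathbb E[v_t\mid\mathcal G_t]$ satisfies $\|D'\mu_t\|_3+T^{-1/2}\|B_t\mu_t\|_3\le C\Gamma$.*

**Proposition 1.** *Let Assumptions 1 and 2 hold, together with one of the following:*

*(1) $r\ge8$ and $\omega<\frac{3r-4}{2r-2}\,a$;*

*(2) $r>6$, Assumption 3, and $\omega<2a$.*

*Let $(U_t^*,V_t^*)$ be Gaussian with the same mean and covariance matrix as $(U_t,V_t)$. Then, for $j=1,2$,*

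$$G_{j,t}(\pi^{DR})=2\,\mathbb E[U_t^*\operatorname{sgn}V_t^*]+o(\Gamma).\tag{3.2}$$

The leading term is explicit. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\xi=\mathbb EV_t/\operatorname{sd}(V_t)$. Regressing $U_t^*$ on $V_t^*$ gives

$$\mathbb E[U_t^*\operatorname{sgn}V_t^*]=\{2\Phi(\xi)-1\}\,\mathbb EU_t+2\phi(\xi)\frac{\operatorname{Cov}(U_t,V_t)}{\operatorname{sd}(V_t)}.\tag{3.3}$$

If $V_t$ is constant, the right side is read as $\mathbb EU_t\operatorname{sgn}V_t$. The first term comes from the population coefficients and is the effect that ZT bound. The second comes from estimation error.

### 3.2 Non-nested and Nested Models

We now specialize to the two cases studied by ZT.

**Definition 1.** Let $k=2$, and let Assumptions 1(i), (ii), (iv) and 2(i) hold.

- In the *non-nested design*, $J_j=\{j\}$ and $\mathbb Ex_{1,t}x_{2,t}=0$. Both predictors are called *contested*.
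- In the *nested design*, $x_{1,t}=1$, $J_1=\{1\}$, $J_2=\{1,2\}$ and $\mathbb Ex_{2,t}=0$. Only the second predictor is contested.

For each contested $j$ there are $\alpha_{x,j}\in(0,\infty]$ and $\alpha_{z,j}\in[0,\infty]$ such that, for all dates $t$ and intervals $I$,

$$\beta_j\asymp T^{-\alpha_{x,j}},\qquad \gamma_{j,t}\asymp g_{j,t}\asymp T^{-\alpha_{z,j}},\qquad \operatorname{Var}\Big(\sum_{s\in I}v_{j,s}\Big)\ge c|I|.\tag{3.4}$$

Here $T^{-\infty}=0$. With minima taken over contested predictors, set

$$a_j=\min\{\alpha_{x,j},1/2\},\qquad a=\min_ja_j,\qquad \omega=\min_j(a_j+\alpha_{z,j}),$$

and suppose $\omega<\infty$. In the non-nested design we exclude ties: at most one $j$ has $\alpha_{x,j}+\alpha_{z,j}=\omega$, and at most one has $1/2+\alpha_{z,j}=\omega$.

These conditions follow from those of ZT under two readings that their proofs also use. Their Assumption 2(iii), which links $g_{j,t}$ to $\gamma_{j,t}$, applies to each contested predictor. The variances of $z_t$ and $v_{j,t}$ are bounded away from zero. In the nested design we drop the index $j$ from the exponents.

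**Proposition 2.** *Both designs satisfy Assumptions 1 and 2. Under condition (1) or (2) of Proposition 1,*

$$cT^{-\omega}\le G_{j,t}(\pi^{DR})\le CT^{-\omega},\qquad j=1,2.$$

In the nested design, condition (1) allows $\alpha_z<a(r-2)/(2r-2)$ and condition (2) allows $\alpha_z<a$. Condition (1) covers the whole range of Proposition 3 of ZT, because there $a=\alpha_{x,2}$ and $\omega\le\alpha_{x,2}+\alpha_{z,2}$. It also covers their Proposition 6 wherever its probability bound is informative.

### 3.3 Weak and Irrelevant Predictors

Under stationarity the constant has a closed form. Put $\lambda=m/n$ and

$$(K_1,K_2)=\begin{cases}\big(1-\lambda/2,\ 1-\lambda/3\big),&\lambda\le1,\\[2pt] \big(1/(2\lambda),\ 1/\lambda-1/(3\lambda^2)\big),&\lambda>1.\end{cases}$$

**Corollary 1.** *Consider the nested design with $\{W_t\}$ stationary for each $T$. Let $\Omega$ be the long-run variance of $v_{2,t}$, and set $\sigma^2=\Omega/\{n(\mathbb Ex_{2,t}^2)^2\}$ and $\xi_0=\beta_2/(\sigma\sqrt{K_2})$. Under condition (1) or (2) of Proposition 1,*

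$$G_{j,t}(\pi^{DR})=2g_{2,t}\Big[\beta_2\{2\Phi(\xi_0)-1\}+2\sigma\phi(\xi_0)\frac{K_1}{\sqrt{K_2}}\Big]+o(\Gamma).\tag{3.5}$$

When $\beta_2=0$, the gain is positive and of order $T^{-1/2-\alpha_z}$. This exceeds the $O(T^{-1})$ cost of estimating a useless coefficient. Moreover, $K_1/\sqrt{K_2}$ decreases in $\lambda$. With a very weak predictor, a shorter monitoring window is better to first order, since it tracks the current estimation error more closely.

### 3.4 Sharpness of the Threshold

The threshold in condition (1) cannot be raised without a further assumption.

**Proposition 3.** *Fix $r\ge8$ and exponents with $\frac{3r-4}{2r-2}\,a<\omega<2a$. Consider the nested design, or the non-nested design with $\alpha_{x,2}<\alpha_{x,1}$ and $\omega<1/2$. There are i.i.d. data satisfying Definition 1 for which*

$$G_{j,t}(\pi^{DR})\le-cT^{-\omega},\qquad j=1,2.$$

In the example, the estimated cutoff for $z_t$ misses zero by a small amount. The observations that it misclassifies carry large loss differentials.

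**Remark 2.** Proposition 4 of ZT treats a weak predictor with a strong instrument, and is stated for $\omega<\min\{1/2,\frac{3r-2}{2r-2}a\}$. Balancing the terms in their display (B.33) gives $3r-4$ in place of $3r-2$. Our Proposition 2 contains their result with this smaller constant. Proposition 3 shows that the larger constant cannot be maintained for the gains in (2.5).

## 4 Rotation with Re-scored Losses

### 4.1 The Rule and Its Expected Gain

The DR rule estimates a cutoff for $z_t$, and it judges each model by losses incurred under outdated coefficients. Both features can be removed. Let $t'=t-\ell$, $\mathcal Z_+=(0,\infty)$ and $\mathcal Z_-=(-\infty,0]$. Score the recent observations again with one pair of recent estimates:

$$\hat M_t^\pm=\frac1m\sum_{s=t'-m}^{t'-1}\Big[(y_{s+1}-\hat b_{1,t'}'x_s)^2-(y_{s+1}-\hat b_{2,t'}'x_s)^2\Big]\mathbf 1\{z_s\in\mathcal Z_\pm\}.$$

The re-scored rotation (RR) rule picks the model that scores better in the current state:

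$$\pi_t^{RR}=\mathbf 1\{z_t>0,\ \hat M_t^+>0\}+\mathbf 1\{z_t\le0,\ \hat M_t^->0\}.\tag{4.1}$$

The forecasts themselves still use $\hat b_{j,t}$. The rule needs only $\max\{m,n\}+\ell$ initial observations, against $m+n$ for DR. Unlike DR, it requires access to the predictors.

Choosing the best past performer within each state is the empirical success principle of Manski (2004). Kitagawa et al. (2022) study related policy rules for time series. Leaving a gap to weaken dependence is also a familiar device; see Burman et al. (1994). Our contribution is the following evaluation, in which $\bar g_t=m^{-1}\sum_{s=t'-m}^{t'-1}g_s$.

**Proposition 4.** *Let Assumption 1 hold with any $r>4$, and let $j\in\{1,2\}$.*

*(1) For every $\kappa>0$,*

$$-C\ell d^2\le2\,\mathbb E|U_t|-G_{j,t}(\pi^{RR})\le4\,\mathbb E|\tilde D_t'(g_t-\kappa\bar g_t)|+C(1+\kappa)\ell d^2.$$

*(2) Consider either design with $\omega<2a$. In the non-nested design, suppose $a_1+\alpha_{z,1}\ne a_2+\alpha_{z,2}$. Then*

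$$G_{j,t}(\pi^{RR})=2\,\mathbb E|U_t|+o(T^{-\omega})\asymp T^{-\omega}.$$

*(3) In the nested design, suppose $\mathbb E[v_{2,t}\mid\mathcal G_t]$ is nonnegative when $z_t>0$ and nonpositive otherwise. Then every rotation rule satisfies $G_{j,t}(\pi)\le2\,\mathbb E|U_t|+C\ell d^2$.*

Part (1) places no moment or density condition on the instrument. Under stationarity, $\kappa=1$ gives $G_{j,t}(\pi^{RR})=2\mathbb E|U_t|+O(\ell d^2)$. Parts (2) and (3) show that, under the sign condition, RR is optimal to first order among all rotation rules. This includes rules that know the data generating process.

For stationary nested models, Lemma 3 shows that the gain of RR is (3.5) with $K_1=K_2=1$. When $\beta_2=0$ and $m=n$, it exceeds the gain of DR by the factor $\sqrt{8/3}\approx1.63$.

### 4.2 Instruments That Are Too Weak for Any Rule

**Proposition 5.** *In the nested design, fix $\alpha_x>0$ and $\alpha_z\in(a,\infty)$. There are i.i.d. data satisfying Definition 1 and Assumption 3, for every $r$, such that:*

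*(1) If $\alpha_x<1/2$, then $\sup_\pi G_{2,t}(\pi)$ is negligible.*

*(2) For every $\alpha_x$ and $j=1,2$, the supremum of $G_{j,t}$ over all rules exceeds its supremum over $\mathcal F_{t-1}$-measurable rules by only $o(T^{-\omega})$.*

Beyond $\alpha_z=a$, observing the current instrument is thus worth less than order $T^{-\omega}$ in this example, however it is used. The range $\omega<2a$ in Propositions 1 and 4 cannot be extended past its endpoint.

## 5 Comparison with Simulation Results

The Monte Carlo results of ZT provide an independent check on (3.5). Their nested experiment omits the intercept from both models, which leaves $U_t$, $V_t$ and our formulas unchanged. It satisfies Assumption 3 and has $n=100$, $\beta_2=3n^{-\alpha_x}$ and $\sigma^2=3/n$. For $\alpha_z=0$ it has $g_{2,t}=0.6/\sqrt{6\pi}$.

Table 1 reports the simulated average of the gains over the two models. We recover it from the ratios in their Tables 1, A.1 and A.4, using the small model's mean squared error $1+\beta_2^2/3$. We ran no new simulations and fitted no parameters.

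**Table 1: Gain from dynamic rotation for $\alpha_z=0$, shown as formula (3.5) / simulation in ZT**

| $\alpha_x$ | $m=50$ | $m=100$ | $m=200$ |
|---|---|---|---|
| 0.5 | 0.083 / 0.081 | 0.083 / 0.081 | 0.083 / 0.081 |
| 0.75 | 0.038 / 0.037 | 0.032 / 0.031 | 0.026 / 0.026 |
| 1 | 0.032 / 0.031 | 0.024 / 0.024 | 0.016 / 0.016 |

All nine cases lie outside the range where the earlier bounds are informative. The formula reproduces both the size of the gains and their decline in $m$ for very weak predictors.

## 6 Conclusion

The gain from rotation depends on the distance between the two estimated forecasts, whether that distance comes from predictive content or from estimation error. We have computed this gain for the regression-based rule and found the exact threshold for instrument strength at which the rule can fail. Re-scoring past losses extends the threshold as far as any rule can.

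We do not treat exponents that lie exactly on a threshold, and we do not claim that the moment conditions in Proposition 1 are minimal. Extensions to several instruments or more than two models remain open.

## Appendix A Technical Lemmas

Assumption 1 is in force throughout.

**Lemma 1** (Davydov, 1968). *Let $X$ be $\mathcal F_s$-measurable and let $Y$ be $\sigma(W_i:i\ge s+h)$-measurable. If $1/p+1/q<1$, then*

$$|\operatorname{Cov}(X,Y)|\le C\mathcal A(h)^{1-1/p-1/q}\|X\|_p\|Y\|_q .$$

We use two consequences. First, the covariance is negligible if $h\ge\ell$ and both norms are bounded by powers of $T$. We call this *decoupling*. Taking $X$ to be a sign shows that $\mathbb E|\mathbb E[Y\mid\mathcal F_s]-\mathbb EY|$ is then negligible too. Second, if each $Y_s$ is a function of $W_s$ and $p>2$, summing covariances gives

$$\operatorname{Var}\Big(\sum_sY_s\Big)\le C\sum_s\|Y_s\|_p^2.\tag{A.1}$$

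**Lemma 2.** *Let $Y_s$ be a function of $W_s$ with $\|Y_s\|_p\le C$ for some $p>2$. Let $h_s$ be $\mathcal F_{s-\ell}$-measurable with $|h_s|\le1$. With probability at least $1-CT^{1-p/2}$,*

$$\Big|\sum_{s\in I}h_s(Y_s-\mathbb EY_s)\Big|\le\ell^2\sqrt T\quad\text{for all intervals }I\subseteq[-T,T].$$

*Proof.* Let $Y_s^\circ=Y_s\mathbf 1\{|Y_s|\le\sqrt T\}$. With probability at least $1-CT^{1-p/2}$, we have $Y_s^\circ=Y_s$ for all $|s|\le T$. Also $|\mathbb EY_s^\circ-\mathbb EY_s|\le CT^{-1/2}$. By decoupling and Markov's inequality, outside an event of negligible probability,

$$|\mathbb E[Y_s^\circ\mid\mathcal F_{s-\ell}]-\mathbb EY_s^\circ|\le1/T,\qquad \mathbb E[(Y_s^\circ)^2\mid\mathcal F_{s-\ell}]\le C\qquad\text{for all }|s|\le T.$$

Along each residue class modulo $\ell$, the variables $h_s(Y_s^\circ-\mathbb E[Y_s^\circ\mid\mathcal F_{s-\ell}])$ are martingale differences bounded by $2\sqrt T$. Freedman (1975) shows that a martingale $M$ started at zero, with increments bounded by $K$ and total conditional variance $\langle M\rangle$, satisfies

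$$\mathbb P(|M|\ge x,\ \langle M\rangle\le b)\le2\exp\{-x^2/(2b+2Kx)\}.$$

With $x=\ell\sqrt T/2$ and $b=CT$, the bound is $2e^{-c\ell}$, which is negligible. Take a union over the $\ell$ classes and the $O(T^2)$ intervals. The sum in the statement is then at most $\ell^2\sqrt T/2+C\sqrt T$. □

The next proof follows the characteristic function method of Tikhomirov (1980).

**Lemma 3.** *Let $S=\sum_{|s|\le T}X_s$, where $X_s$ is a centered function of $W_s$, $\mathbb ES^2=1$, and $\|X_s\|_p\le CT^{-1/2}$ for some $p>2$. Then $\sup_x|\mathbb P(S\le x)-\Phi(x)|=o(1)$. If $p\ge3$, the supremum is at most $C\ell T^{-1/4}$.*

*Proof.* Let $p\ge3$ and $\varphi(u)=\mathbb Ee^{\mathrm iuS}$. Let $N_s$ and $N_s^+$ be the sums of $X_i$ over $|i-s|<\ell$ and $|i-s|<2\ell$, respectively. Taylor's theorem and Hölder's inequality give

$$\mathbb E[X_se^{\mathrm iuS}]=\mathbb E[X_se^{\mathrm iu(S-N_s)}]+\mathrm iu\,\mathbb E[X_sN_se^{\mathrm iu(S-N_s^+)}]+O(u^2\ell^2T^{-3/2}).$$

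Each exponential on the right is the product of a past factor and a future factor of modulus one. Decouple these factors one at a time. The first expectation is negligible. Up to a negligible term, the second equals

$$\mathbb E[X_sN_s]\,\mathbb Ee^{\mathrm iu(S-N_s^+)}=\mathbb E[X_sN_s]\varphi(u)+O(|u|\ell^2T^{-3/2}).$$

Since $\sum_s\mathbb E[X_sN_s]-1$ is negligible,

$$\varphi'(u)=-u\varphi(u)+O\big((1+u^2)\ell^2T^{-1/2}\big).$$

Multiply by $e^{u^2/2}$ and integrate, using $(ue^{u^2/2})'=(1+u^2)e^{u^2/2}$. This gives $|\varphi(u)-e^{-u^2/2}|\le C|u|\ell^2T^{-1/2}$. For every $L>0$, Esseen's inequality (Feller, 1971, Section XVI.3) bounds the supremum by

$$C\int_{-L}^L\frac{|\varphi(u)-e^{-u^2/2}|}{|u|}\,du+\frac CL .$$

The choice $L=T^{1/4}/\ell$ gives the stated rate.

For $2<p<3$, truncate $X_s$ at $KT^{-1/2}$ and recenter. Fix $p'\in(2,p)$. By (A.1), the sum of the discarded parts has $L^2$ norm at most $CK^{1-p/p'}$. Apply the first case to the standardized truncated sum, and then let $K\to\infty$. □

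For the remaining proofs, put $w_s=(x_s',\varepsilon_{s+1})'$ and $\psi(f)=\min\{f,f^2\}$, and define

$$f_s=\Big\|\frac1n\sum_{i=s-n}^{s-1}(w_iw_i'-\mathbb Ew_iw_i')\Big\|,\qquad H_s=\sum_{i=1}^{\ell}\big(1+\|w_{s-i}\|^2+\|w_{s-n-i}\|^2\big),$$

$$q_s=\{(\beta-b_1)'x_s\}^2-\{(\beta-b_2)'x_s\}^2,\qquad \check D_s=D+B_s\bar v_{s-\ell}.$$

Define $\check U_t$ and $\check V_t$ as in (3.1), with $\check D$ in place of $\tilde D$. Then $\check D_t$, $\check U_t$ and $\check V_t$ are $\mathcal F_{t-\ell}$-measurable.

The variable $f_s$ bounds both $\|\bar v_s\|$ and $\|\hat\Sigma_s-\Sigma_s\|$. We have $\|f_s\|_{r/2}\le C$, and (A.1) gives $\|f_s\|_2\le CT^{-1/2}\le Cd$. Moreover, $|q_s|\le Cd^2\|w_s\|^2$, $\|\check D_s\|\le C(d+f_{s-\ell})$, and

$$\|\bar v_s-\bar v_{s-\ell}\|+|f_s-f_{s-\ell}|\le CH_s/T,\qquad \|H_s\|_2\le C\ell.\tag{A.2}$$

**Lemma 4.** *(1) $\mathbb P(\bigcup_{s=0}^TA_s^c)$ is negligible.*

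*(2) On $A_s$,*

$$\|\hat b_{j,s}-b_j\|^2\le C\psi(f_s),\qquad \|\hat D_s-\tilde D_s\|\le C\{df_s+\psi(f_s)\},\tag{A.3}$$

$$|\Delta L_{s+1}-2\check D_s'v_s-q_s|\le C\|w_s\|^2\{df_s+\psi(f_{s-\ell})+H_s/T\}.\tag{A.4}$$

*(3) For every rule and $j=1,2$, $\ |G_{j,t}(\pi)-2\mathbb E[\check D_t'v_t\pi_t]|\le C\ell d^2$.*

*Proof.* (1) For a large constant $K$, the mean of $x_sx_s'\mathbf 1\{\|x_s\|\le K\}$ has smallest eigenvalue at least $3c_0/2$. Its entries are bounded, so Lemma 2 applies to them with every $p$. The matrix $\hat\Sigma_s$ dominates the average of these truncated matrices.

(2) The vector $\Sigma_s(\beta-b_j)$ vanishes on $J_j$. Hence

$$\hat b_{j,s}-b_j=P_j(\hat\Sigma_s)\{\bar v_s+(\hat\Sigma_s-\Sigma_s)(\beta-b_j)\}.$$

On $A_s$ we have $\|P_j(\hat\Sigma_s)\|\le C$ and $\|P_j(\hat\Sigma_s)-P_j(\Sigma_s)\|\le C\min\{1,f_s\}$. This gives $\|\hat b_{j,s}-b_j\|\le Cf_s$ and the second bound in (A.3). Least squares is a projection, so also

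$$c_0\|\hat b_{j,s}-b_j\|^2\le\frac1n\sum_{i=s-n}^{s-1}(y_{i+1}-b_j'x_i)^2\le C(1+f_s).$$

The first bound in (A.3) follows. Next,

$$\Delta L_{s+1}=2\hat D_s'v_s+\{(\beta-\hat b_{1,s})'x_s\}^2-\{(\beta-\hat b_{2,s})'x_s\}^2.\tag{A.5}$$

Combining this identity with (A.2), (A.3) and the inequality $\psi(f+h)\le4\psi(f)+2h$ yields (A.4).

(3) By decoupling, $\mathbb E[\|w_t\|^2\psi(f_{t-\ell})]\le C/T$. The Cauchy–Schwarz inequality handles the other terms of (A.4). Hence

$$\mathbb E\big[|\Delta L_{t+1}-2\check D_t'v_t|\mathbf 1_{A_t}\big]\le C\ell d^2.$$

Also $\mathbb E[|\check D_t'v_t|\mathbf 1_{A_t^c}]\le C\,\mathbb P(A_t^c)^{1-4/r}$, which is negligible. This proves the claim for $j=1$. For $j=2$, use in addition that $\mathbb E[\check D_t'v_t]$ is negligible by decoupling. □

In the next lemma, bars denote averages over $t-m\le s\le t-1$, with $z_s$ paired with $\Delta L_{s+1}$.

**Lemma 5.** *Let Assumption 2(i) hold with $r>6$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CT^{1-r/6}$ on which*

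$$\pi_t^{DR}=\mathbf 1\{R_0+(2\check V_t+R_1)z_t>0\},\qquad \max\{|R_0|,|R_1|\}\le\eta:=C\ell^4d^2.$$

*Here $R_0$ and $R_1$ are $\mathcal F_{t-1}$-measurable, and on $\mathcal E$,*

$$R_0=\overline{z^2}\;\overline{\Delta L}-\bar z\;\overline{z\Delta L}=\overline{z^2}\,\bar q+O(\ell^4dT^{-1/2}).\tag{A.6}$$

*Proof.* Each of the following statements fails with probability at most $CT^{1-r/6}$.

(a) $f_s\le C\ell^2T^{-1/2}$ for $0\le s\le T$, $|\bar z|\le C\ell^2T^{-1/2}$, and $\overline{z^2}\asymp1$. This is Lemma 2 with $h_s=1$.

(b) $\sum_{|s|\le T}\|W_s\|^5\le CT$. Indeed, $\max_{|s|\le T}\|W_s\|\le T^{1/6}$ with the required probability. Apply Lemma 2 with $p=r/3$ to $T^{-1/3}\|W_s\|^5\mathbf 1\{\|W_s\|\le T^{1/6}\}$, which is at most $\|W_s\|^3$. The sum is then at most $CT+\ell^2T^{5/6}$.

(c) The averages of $\check D_s'v_s$ and $\check D_s'(v_sz_s-\gamma_s)$ are $O(\ell^4dT^{-1/2})$. Apply Lemma 2 to each coordinate with $p=r/3$, using the weights $\check D_s/(C\ell^2d)$ clipped to $[-1,1]$. Under (a), no clipping occurs.

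Let $\mathcal E$ be the event that (a), (b), (c) and all of $A_0,\dots,A_T$ hold. By Young's inequality,

$$(1+|z_s|)\|w_s\|^2(1+\|w_i\|^2)\le C(1+\|W_s\|^5+\|W_i\|^5).$$

So by (b), the average of $(1+|z_s|)\|w_s\|^2$ is $O(1)$, and that of $(1+|z_s|)\|w_s\|^2H_s$ is $O(\ell)$. Averaging (A.4) on $\mathcal E$ now gives

$$\overline{\Delta L}=\bar q+O(\ell^4dT^{-1/2}),\qquad \overline{z\Delta L}=2\check V_t+O(\ell^4d^2),$$

with $\bar q=O(d^2)$ and $\check V_t=O(\ell^2d)$. Multiply the fitted value in (2.4) by $\overline{z^2}-\bar z^2>0$. The result is $R_0+(\overline{z\Delta L}-\bar z\,\overline{\Delta L})z_t$. This defines $R_1$, and the bounds follow. □

## Appendix B Proofs of the Main Results

Write $\nu=1-2/r$. The threshold in Proposition 1 comes from the equivalence

$$\omega<\frac{3r-4}{2r-2}\,a\iff\omega-a<\nu(2a-\omega),\tag{B.1}$$

which also holds with both inequalities reversed.

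### B.1 Proof of Proposition 1

The proof has four steps. The first uses only Assumptions 1 and 2 with $r>6$.

**Step 1: the distribution of the signal.** By (A.2) and Assumption 2(ii),

$$\|U_t-\check U_t\|_2+\|V_t-\check V_t\|_2=o(\Gamma).$$

Each of $\check U_t/\Gamma$ and $\check V_t/\Gamma$ is a bounded constant plus a linear combination of the $v_s$ with coefficients $O(T^{-1/2})$. Both are therefore bounded in $L^2$. We claim that

$$\mathbb P(|\check V_t|\le u\Gamma)\le C(u+\ell T^{-1/4})\quad\text{for all }u>0.\tag{B.2}$$

Under Assumption 2(iii)(a), this follows from Lemma 3. Under (b), Lemma 2 gives $|\check V_t-\mathbb EV_t|\le C\ell^2T^{-c}\Gamma$ outside an event of probability at most $CT^{1-r/4}\le CT^{-1/2}$. Since $|\mathbb EV_t|\ge c\Gamma$, (B.2) holds again.

Take any sequence of admissible processes and dates with $T\to\infty$. Pass to a subsequence along which the mean and covariance matrix of $(U_t,V_t)/\Gamma$ converge. By Lemma 3 and the Cramér–Wold device, $(\check U_t,\check V_t)/\Gamma$ and $(U_t^*,V_t^*)/\Gamma$ have the same Gaussian limit. Its second coordinate has no atom at zero, by Assumption 2(iii). Boundedness in $L^2$ gives uniform integrability. As the sequence was arbitrary,

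$$\mathbb E[\check U_t\operatorname{sgn}\check V_t]=\mathbb E[U_t^*\operatorname{sgn}V_t^*]+o(\Gamma).\tag{B.3}$$

**Step 2: comparison with a sign rule.** ZT compare DR with the fixed rule $\mathbf 1\{z_t>0\}$. We use the rule $\pi_t^0=\mathbf 1\{\check V_tz_t>0\}$, whose orientation is random. We have $\mathbb E[v_t\mathbf 1\{z_t<0\}]=-g_t$. By decoupling, $\mathbb E[\check D_t'v_t\pi_t^0]$ differs negligibly from $\mathbb E[\check U_t\operatorname{sgn}\check V_t]$.

In both cases of the proposition $\omega<2a$, so $\ell d^2=o(\Gamma)$. By Lemma 4(3) and (B.3), it remains to show that

$$\mathcal R:=\mathbb E[\check D_t'v_t(\pi_t^{DR}-\pi_t^0)]=o(\Gamma).$$

Put $\zeta=\eta/\Gamma=T^{\omega-2a+o(1)}$ and $\tilde z=\min\{1,|z_t|\}$. On $\mathcal E$, the two rules can differ only if $2|\check V_tz_t|\le\eta(1+|z_t|)$. This implies the event $\mathcal N=\{|\check V_t|\tilde z\le\zeta\Gamma\}$.

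**Step 3: case (1).** Let $F=\{f_{t-\ell}>C\ell^2T^{-1/2}\}$. Lemma 2 and $r\ge8$ give $\mathbb P(F)\le C/T$. By decoupling and the Cauchy–Schwarz inequality, $\mathbb E[\|\check D_t\|\mathbf 1_F\|v_t\|]\le CdT^{-1/2}$. Outside $F$ we have $\|\check D_t\|\le C\ell^2d$. Therefore

$$|\mathcal R|\le CdT^{-1/2}+C\ell^2d\;\mathbb E[\|v_t\|(\mathbf 1_{\mathcal E^c}+\mathbf 1_{\mathcal N})].$$

Hölder's inequality gives $\mathbb E[\|v_t\|\mathbf 1_E]\le C\,\mathbb P(E)^\nu$ for every event $E$. For $E=\mathcal E^c$ this is at most $CT^{-1/4}$, since $r/6-1\ge1/3$ and $\nu\ge3/4$.

The event $\mathcal N$ is covered by $\{\tilde z\le\zeta\}$ and the $O(\log T)$ events

$$\{\tilde z\le2^{-i},\ |\check V_t|\le2^{i+1}\zeta\Gamma\},\qquad i\ge0,\quad 2^i\zeta<1.$$

Decouple $\check V_t$ from $W_t$ in each of these events and apply (B.2):

$$\mathbb E[\|v_t\|\mathbf 1_{\mathcal N}]\le C\zeta^\nu+C\sum_{i\ge0:\,2^i\zeta<1}2^{-i\nu}(2^i\zeta+\ell T^{-1/4})\le C(\zeta^\nu+\ell T^{-1/4}).$$

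Thus

$$|\mathcal R|\le T^{-a+o(1)}\big(T^{-\nu(2a-\omega)}+T^{-1/4}\big).$$

This is $o(\Gamma)$ by (B.1) and because $\omega-a<a/2\le1/4$.

**Step 4: case (2).** By (B.2) and Assumption 2(i),

$$\mathbb P(\mathcal N)\le\mathbb P(|\check V_t|\le\sqrt\zeta\,\Gamma)+\mathbb P(\tilde z\le\sqrt\zeta)=o(1).$$

Both rules and $\check D_t$ are $\mathcal G_t$-measurable, so $v_t$ can be replaced by $\mu_t$ in $\mathcal R$. Hölder's inequality gives

$$|\mathcal R|\le\big(\|D'\mu_t\|_3+\|B_t\mu_t\|_3\|f_{t-\ell}\|_2\big)\,\mathbb P(\mathcal E^c\cup\mathcal N)^{1/6}=o(\Gamma).\qquad\square$$

### B.2 Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** In both designs $\Sigma_t$ is diagonal. Assumption 1(iii) therefore holds with $b_j$ equal to the restriction of $\beta$ to $J_j$. For contested $j$,

$$\tilde D_{j,t}=(-1)^j(\beta_j+\bar v_{j,t}/\Sigma_{jj,t}),\tag{B.4}$$

and in the nested design $\tilde D_{1,t}=0$. Assumption 2(ii) follows from (3.4), and so $|\mathbb E[U_t^*\operatorname{sgn}V_t^*]|\le C\Gamma$. We verify Assumption 2(iii) and the bound

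$$\mathbb E[U_t^*\operatorname{sgn}V_t^*]\ge c\Gamma.\tag{B.5}$$

Proposition 1 then gives the result.

If $\alpha_{x,j}+\alpha_{z,j}=\omega$ for some contested $j$, this $j$ is unique. The means $\mathbb EU_t$ and $\mathbb EV_t$ then have the same sign and are of exact order $\Gamma$. Otherwise both means are $o(\Gamma)$.

Suppose first that $1/2+\alpha_{z,j}>\omega$ for every contested $j$. Then the means are of exact order $\Gamma$, Assumption 2(iii)(b) holds, and both variances are $o(\Gamma^2)$. This gives (B.5).

Otherwise $1/2+\alpha_{z,j}=\omega$ for exactly one $j$. Up to a common sign and terms of $L^2$ norm $o(\Gamma)$,

$$U_t-\mathbb EU_t=\Gamma T^{-1/2}\sum_ip_iv_{j,i},\qquad V_t-\mathbb EV_t=\Gamma T^{-1/2}\sum_i\tilde p_iv_{j,i}.$$

Here $p_i$ equals a positive constant of order one for $t-n\le i<t$ and is zero elsewhere. The other weights satisfy

$$\tilde p_i\asymp T^{-1}\#\{s:\ t-m\le s<t,\ i<s\le i+n\},\qquad|\tilde p_{i+1}-\tilde p_i|\le C/T.$$

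In particular, $\sum_ip_i\tilde p_i\ge cT$.

Divide $[-T,T]$ into $O(\sqrt T)$ intervals of length at most $\sqrt T$, on each of which $p_i$ is constant. Replace $\tilde p_i$ by its minimum on each interval. By (A.1), this changes the covariance of the two sums by $O(\sqrt T)$. At lag $h$, at most $Ch\sqrt T$ pairs of dates lie in different intervals. By Lemma 1, all such pairs together contribute $O(\sqrt T)$. By (3.4), the pairs within intervals contribute at least $c\sum_ip_i\tilde p_i-O(\sqrt T)$.

It follows that $\operatorname{Cov}(U_t,V_t)\ge c\Gamma^2$. Both variances are $O(\Gamma^2)$, so $\operatorname{Var}(V_t)\asymp\Gamma^2$, which gives Assumption 2(iii)(a). In (3.3), $\xi$ is now bounded, so the second term is at least $c\Gamma$. The first term is nonnegative or $o(\Gamma)$. This proves (B.5). □

**Proof of Corollary 1.** Stationarity and Lemma 1 give

$$\operatorname{Cov}(\tilde D_{2,s},\tilde D_{2,i})=\sigma^2(1-|s-i|/n)_++O(T^{-2}),$$

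and (3.4) gives $\sigma^2\asymp1/T$. Averaging over the monitoring window,

$$\operatorname{Cov}(U_t,V_t)=g_{2,t}\gamma_{2,t}\sigma^2\{K_1+o(1)\},\qquad \operatorname{Var}(V_t)=\gamma_{2,t}^2\sigma^2\{K_2+o(1)\},$$

because

$$K_1=\frac1\lambda\int_0^\lambda(1-u)_+\,du,\qquad K_2=\frac1{\lambda^2}\int_0^\lambda\!\!\int_0^\lambda(1-|u-u'|)_+\,du\,du'.$$

Substitute these values, $\mathbb EU_t=g_{2,t}\beta_2$ and $\mathbb EV_t=\gamma_{2,t}\beta_2$ into (3.3). □

### B.3 Proof of Proposition 3

**Step 1: construction.** Let $z_t$ be uniform on $(-1,1)$, let $u_{t+1}$ be standard normal, and let $\iota_{1,t},\iota_{2,t}$ be fair random signs. All are independent, also across dates. For contested $j$, put $\beta_j=T^{-\alpha_{x,j}}$ and $\rho_j=T^{-\alpha_{z,j}}$. In the non-nested design let $x_{1,t}=\iota_{1,t}$. In the nested design let $\beta_1=\rho_1=0$.

Set $\tau=\pm M\Gamma/d$ and $\delta=|\tau|^{1/\nu}$. The sign and the constant $M$ are chosen in Step 3. Since $\omega>a$, both $\tau$ and $\delta$ tend to zero.

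Let $\vartheta$ be affine on $[1/2,1]$ and zero elsewhere, with $\int\vartheta(z)\,dz=1$ and $\int z\vartheta(z)\,dz=\delta/2$. It is uniformly bounded. Let $\chi$ be the odd function with

$$\chi(z)=2\tau\big\{\delta^{-1}\mathbf 1\{z\le\delta\}-\vartheta(z)\big\},\qquad 0<z\le1.$$

Then $\chi(z_t)$ is orthogonal to $1$, $z_t$ and $\mathbf 1\{z_t>0\}$. Moreover, $\mathbb E|\chi(z_t)|\le C|\tau|$ and

$$\mathbb E[\chi(z_t)\mathbf 1\{z_t>b\}]=-\tau\quad\text{whenever }\delta\le|b|\le1/2.\tag{B.6}$$

Let $x_{2,t}=\iota_{2,t}\delta^{-1/r}$ if $|z_t|\le\delta$, and $x_{2,t}=\iota_{2,t}$ otherwise. Define

$$\varepsilon_{t+1}=u_{t+1}+\rho_1z_tx_{1,t}+\{\rho_2z_t+\chi(z_t)\}/x_{2,t}.$$

The variables $x_{2,t}$ and $\chi(z_t)/x_{2,t}$ are $O(\delta^{-1/r})$ on an event of probability $\delta$ and bounded elsewhere. Their $r$th moments are thus bounded. Also $\mathbb E[\varepsilon_{t+1}\mid x_t]=0$. With $\rho=(\rho_1,\rho_2)'$ and $e_2=(0,1)'$,

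$$\mathbb E[v_t\mid z_t]=\rho z_t+e_2\chi(z_t),\qquad\gamma_t=\rho/3,\qquad g_t=\rho/4.\tag{B.7}$$

Definition 1 therefore holds for large $T$, with constants that do not depend on $M$.

**Step 2: the intercept is not too small.** We show that, for every $\epsilon>0$,

$$\mathbb P(|R_0|\le T^{-\epsilon}d^2)\to0.\tag{B.8}$$

If $a<1/2$, then $q_s\ge\beta_2^2/2=d^2/2$ for all $s$, and (B.8) follows from (A.6).

If $a=1/2$, the design is nested. Write $x_s$ for $x_{2,s}$ in the rest of this step, and condition on all $(x_s,z_s)$. The small model forecasts $n^{-1}\sum_iy_{i+1}$, where $i$ runs over the estimation window of date $s$. The big model adds $\sum_ih_{s,i}y_{i+1}$, where

$$h_{s,i}=(x_s-\bar x_s)(x_i-\bar x_s)/(n\hat\sigma_s^2)$$

and $\bar x_s,\hat\sigma_s^2$ are the mean and variance of the predictor in that window. By (A.6),

$$mR_0=\sum_{s=t-m}^{t-1}(\overline{z^2}-\bar zz_s)\Big(\sum_ih_{s,i}y_{i+1}\Big)\Big(2y_{s+1}-\sum_i(2/n+h_{s,i})y_{i+1}\Big).$$

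This is a quadratic polynomial in the normal variables $u$.

Fix a small $\epsilon_0>0$. We have $|x_s|\ge1$ and $\mathbb Ex_s^2\to1$. By Lemma 2, the following hold with probability tending to one, uniformly in the indices:

$$nh_{s,i}=x_sx_i\{1+o(1)\},\qquad \overline{z^2}-\bar zz_s=1/3+o(1),\qquad \sum_{t-\epsilon_0T\le s<t}x_s^2\le2\epsilon_0T.$$

For $t-\epsilon_0T\le i<s<t$, consider the coefficient of $u_{i+1}u_{s+1}$ in $mR_0$. The summand with index $s$ contributes at least $|x_ix_s|/(2n)$ in absolute value. Earlier summands contribute nothing. A later summand, with index $s'$, contributes at most $Cx_{s'}^2|x_ix_s|/n^2$. Together the later summands contribute at most $C\epsilon_0|x_ix_s|/n$. For small $\epsilon_0$, the coefficient is therefore at least $1/(4n)$ in absolute value.

There are at least $cT^2$ such pairs. By the orthogonality of Hermite polynomials, the conditional second moment of $mR_0$ is at least $c$. Carbery and Wright (2001, Theorem 8) show that every nonzero polynomial $Q$ of degree at most two in independent standard normal variables satisfies

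$$\mathbb P(|Q|\le b\|Q\|_2)\le C\sqrt b\quad\text{for all }b>0,$$

with an absolute constant $C$. Since $d^2=1/T$, this proves (B.8).

**Step 3: the gain.** By Step 1 of Section B.1, $T^{-\epsilon}\Gamma\le|\check V_t|\le T^\epsilon\Gamma$ with probability tending to one. Take $\epsilon$ small and combine this with Lemma 5 and (B.8). On an $\mathcal F_{t-1}$-measurable event of probability tending to one,

$$\pi_t^{DR}=\mathbf 1\{(z_t-\hat c)\operatorname{sgn}\check V_t>0\},\qquad \hat c=-\frac{R_0}{2\check V_t+R_1},$$

and $T^{\omega-2a-3\epsilon}\le|\hat c|\le T^{\omega-2a+3\epsilon}$. Now $\delta=M^{1/\nu}T^{-(\omega-a)/\nu}$, the inequalities in (B.1) are reversed, and $\omega<2a$. For small $\epsilon$ it follows that $\delta<|\hat c|=o(1)$. On this event, (B.6) and (B.7) give

$$\mathbb E[v_t\pi_t^{DR}\mid\mathcal F_{t-1}]=\{(1-\hat c^2)g_t-\tau e_2\}\operatorname{sgn}\check V_t.$$

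On the whole sample space, (B.7) bounds $|\check D_t'\mathbb E[v_t\pi_t^{DR}\mid\mathcal F_{t-1}]|$ by $C(|\check U_t|+|\tau\check D_{2,t}|)$. This has $L^2$ norm $O(\Gamma)$ for fixed $M$, so the exceptional event contributes $o(\Gamma)$. By Lemma 4(3),

$$G_{j,t}(\pi^{DR})=2\,\mathbb E[\check U_t\operatorname{sgn}\check V_t]-2\tau\,\mathbb E[\check D_{2,t}\operatorname{sgn}\check V_t]+o(\Gamma).$$

The first term is at most $C\Gamma$. In the nested design $\check U_t=\rho_2\check D_{2,t}/4$, so (B.3) and (B.5) give $\mathbb E[\check D_{2,t}\operatorname{sgn}\check V_t]\ge cd$. In the non-nested design, $\omega<1/2$ implies Assumption 2(iii)(b) and $a=\alpha_{x,2}<1/2$. The same expectation then equals $d\operatorname{sgn}(D'\rho)+o(d)$.

Choose the sign of $\tau$ positive in the first case and equal to that of $D'\rho$ in the second. Then $G_{j,t}(\pi^{DR})\le(C-cM)\Gamma+o(\Gamma)$, where $c$ and $C$ do not depend on $M$. A large $M$ completes the proof. □

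### B.4 Proof of Proposition 4

(1) The scores $\hat M_t^\pm$ are $\mathcal F_{t-\ell}$-measurable, and $\mathbb E[v_t\mathbf 1\{z_t\in\mathcal Z_\pm\}]=\pm g_t$. Lemma 4(3) and decoupling give

$$G_{j,t}(\pi^{RR})=2\sum_\pm\mathbb E[\pm\check U_t\mathbf 1\{\hat M_t^\pm>0\}]+O(\ell d^2).\tag{B.9}$$

Let $\hat g^\pm$ and $\Xi$ be the averages of $v_s\mathbf 1\{z_s\in\mathcal Z_\pm\}$ and $\|w_s\|^2$ over the scoring window. Put $\mathcal E'=A_{t'}\cap\{\Xi\le\mathbb E\Xi+1\}$. By (A.1) and Lemma 4(1), $\mathbb P((\mathcal E')^c)\le C/T$ and $\|\hat g^\pm\mp\bar g_t\|_2\le CT^{-1/2}$.

Since $\|B_t-B_{t'}\|\le C\ell/T\le Cd$, (A.3) gives $\|\hat D_{t'}-\check D_t\|\le C(d^2+f_{t'}^2)$ on $A_{t'}$. Expand the squares in $\hat M_t^\pm$ as in (A.5). On $\mathcal E'$,

$$|\hat M_t^\pm\mp2\check D_t'\bar g_t|\le2\|\check D_t\|\,\|\hat g^\pm\mp\bar g_t\|+C(d^2+f_{t'}^2).$$

The right side has expectation at most $Cd^2$.

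For real numbers $u,M$ and $\kappa>0$,

$$0\le u_+-u\mathbf 1\{M>0\}\le\min\{|u|,\ |u-\kappa M/2|\}.$$

Apply this in (B.9) with $u=\pm\check U_t$ and $M=\hat M_t^\pm$. Use the second bound on $\mathcal E'$ and the first on its complement. The complement contributes at most $C\|\check U_t\|_2T^{-1/2}\le Cd^2$. This proves (1) with $\check D_t$ in place of $\tilde D_t$. By (A.2), exchanging the two costs at most $C(1+\kappa)\ell/T$.

(2) Lemma 3, (A.1) and (3.4) give $\mathbb E|\bar v_{i,t}|\asymp T^{-1/2}$ for each contested predictor $i$. A centered variable $X$ satisfies $\mathbb E|b+X|\ge\max\{|b|,\mathbb E|X|/2\}$ for every constant $b$. Hence $\mathbb E|\tilde D_{i,t}|\asymp T^{-a_i}$ by (B.4).

Let $i$ be the unique contested predictor with $a_i+\alpha_{z,i}=\omega$. Any other coordinate contributes $o(\Gamma)$, so $\mathbb E|U_t|\asymp\Gamma$. Take $\kappa=g_{i,t}/\bar g_{i,t}\asymp1$ in part (1). Coordinate $i$ then cancels from $\tilde D_t'(g_t-\kappa\bar g_t)$, and all error terms are $o(\Gamma)$.

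(3) Here $\check D_t'\mu_t=\check D_{2,t}\mu_{2,t}$. Under the sign condition, $\mathbb E[\check D_t'v_t\pi_t]=\mathbb E[\check D_{2,t}\mu_{2,t}\pi_t]$ is maximized by

$$\pi_t=\mathbf 1\{\check D_{2,t}>0,\ z_t>0\}+\mathbf 1\{\check D_{2,t}<0,\ z_t\le0\}.$$

By decoupling, the maximum differs negligibly from $\mathbb E|\check U_t|$. Lemma 4(3) and (A.2) finish the proof. □

### B.5 Proof of Proposition 5

Let $x_{2,t}$ be a fair random sign, let $z_t$ be uniform on $(-1,1)$, and let $u_{t+1}$ be standard normal, all independent. Set $\beta_1=0$, $\beta_2=T^{-\alpha_x}$, $\rho=T^{-\alpha_z}$ and

$$\varepsilon_{t+1}=u_{t+1}+\rho z_tx_{2,t}.$$

Then $\mu_t=(0,\rho z_t)'$, so Definition 1 and Assumption 3 hold for every $r$. Also $\rho=o(d)$.

Let $\bar x$ and $\bar y$ be the means of the predictor and the outcome in the estimation window, and let $\hat\beta$ be the estimated slope. The two forecasts are $\bar y$ and $\bar y+\hat\beta(x_{2,t}-\bar x)$. Direct calculation gives

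$$\mathbb E[\Delta L_{t+1}\mathbf 1_{A_t}\mid\mathcal G_t]=\hat\beta(N+2\rho z_t)\mathbf 1_{A_t},\qquad N=2\beta_2+2\bar x\bar y-\hat\beta(1+\bar x^2).\tag{B.10}$$

On $A_t$, each of $|\bar x|$, $|\bar y|$ and $|\hat\beta-\beta_2|$ is at most $Cf_t$.

(1) By Lemma 2 with arbitrary $p$, we have $f_t\le C\ell^2T^{-1/2}=o(\beta_2)$ outside an event of negligible probability. On $A_t$ this implies $\hat\beta>0$ and $N\ge\beta_2/2>2\rho$. So (B.10) is negative only with negligible probability, and it is bounded in $L^2$. The expectation of its negative part is therefore negligible. That expectation equals $\sup_\pi G_{2,t}(\pi)$.

(2) The difference $G_{1,t}(\pi)-G_{2,t}(\pi)$ does not depend on $\pi$, so it suffices to take $j=1$. The two suprema are

$$\mathbb E\big[\{\hat\beta(N+2\rho z_t)\}_+\mathbf 1_{A_t}\big]\qquad\text{and}\qquad\mathbb E\big[(\hat\beta N)_+\mathbf 1_{A_t}\big].$$

Given $\mathcal F_{t-1}$, the two integrands have the same mean when $|N|>2\rho$. They never differ by more than $2\rho|\hat\beta|\mathbf 1_{A_t}$. Since $\|\hat\beta\mathbf 1_{A_t}\|_2\le Cd$, the suprema differ by at most

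$$C\rho d\;\mathbb P(|N|\le2\rho)^{1/2}.$$

By (A.3), $N=\beta_2-\bar v_{2,t}+o_P(d)$. Thus $N/d$ tends to one in probability if $a<1/2$. If $a=1/2$, Lemma 3 shows that it is asymptotically normal with variance bounded away from zero. In either case $\mathbb P(|N|\le2\rho)\to0$, because $\rho=o(d)$. The difference is therefore $o(\rho d)=o(T^{-\omega})$. □
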